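\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\renewcommand{\Pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\title{A necessary and sufficient condition for the validity of bootstrap
percentile confidence intervals for constrained parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the equal-tailed bootstrap percentile interval is
asymptotically valid in a smooth parametric model whose parameter is
restricted to a convex set. Validity holds if and only if, at every smooth
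boundary point, the normal vector is parallel or orthogonal to the gradient of
the parameter of interest, with angles measured by the inverse information.
Equivalently, the interval is valid exactly when the constraints do nothing to
the estimate except truncate it to its range. At any other smooth boundary
point the limiting coverage is strictly below the nominal level, whatever that
level is. The criterion is the same for the parametric and nonparametric
bootstraps, in every dimension and for any number of constraints. One-sided
limits are characterized as well. The proofs rest on two new Gaussian
inequalities. One of them also shows that the percentile interval for a convex
functional undercovers at every corner of a nonminimal level set.
\end{abstract}

\section{Introduction}

Order restrictions, sign restrictions and positive semidefiniteness all
confine a parameter to a convex set. A simple way to carry such information
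into a confidence interval is to recompute the constrained estimator on
bootstrap samples and report two of its percentiles. The interval respects the
constraints and needs no tuning. It performed well in the simulations of
\citet{Li2010} for ordered binomial probabilities.

The usual justification of the bootstrap is not available here. On the
boundary the estimator behaves like the projection of a normal vector onto a
cone \citep{Geyer1994,Lee2026}, and the bootstrap estimates its distribution
inconsistently \citep{Andrews2000}. More generally, for a directionally
differentiable function of an asymptotically normal statistic, consistency is
equivalent to differentiability \citep{Dumbgen1993,Fang2019}. This has led to
replacement procedures such as those of \citet{Ketz2018}, \citet{Cox2024} and
\citet{Fry2026}. Inconsistency does not settle the question of coverage,
however. \citet{Cavaliere2020} show that certain one-sided bootstrap tests keep
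their level on the boundary, and \citet{Drton2011} find that bootstrap
likelihood ratio tests can err in either direction.

The closest work to ours is that of \citet{Wang2017}, who computed the local
asymptotic coverage of the parametric percentile interval in natural
exponential families. They proved that it is at least nominal for one mean
with a lower bound, and for the difference of two ordered means. For each of
the two ordered means they obtained a double integral. Evaluated numerically
at the 90\% level, it falls on both sides of the nominal value. Thus one model
contains both parameters for which the method is safe and parameters for which
it is not. Their findings raise three questions. (i) Which pairs of a
constraint set and a parameter of interest give a valid interval? (ii) Does
the answer depend on the nominal level or on the resampling scheme? (iii) Can
a valid percentile interval gain anything from constraints on other
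parameters?

We answer these questions for equal-tailed intervals and arbitrary convex
constraints. Call a smooth boundary point \emph{oblique} if its normal is
neither parallel nor orthogonal to the gradient of the parameter of interest.
The interval is valid if and only if there is no oblique point. This criterion
is the same at all levels and for both resampling schemes. It holds exactly
when the constrained estimate is the unconstrained one truncated to its range,
so truncation is the only gain that is compatible with validity.

The main work is to prove undercoverage at an oblique point. There the
constraint makes one endpoint too liberal and the other too conservative. The
two effects cancel to first order in the angle, and the theorem says that the
liberal one always wins.

Section~\ref{s:main} states the characterization and applies it to examples.
Section~\ref{s:gauss} presents the two Gaussian inequalities behind it, with an
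application to convex functionals. Sections~\ref{s:pmain} and~\ref{s:pgauss}
contain the proofs for Sections~\ref{s:main} and~\ref{s:gauss}.

\section{General convex constraints}\label{s:main}

\subsection{Problem setup}

Let $\cC\subset\R^d$ be closed and convex with nonempty interior. The
parameter space $\Theta$ is a nonempty, relatively open subset of $\cC$. The
normal cone at $\theta\in\Theta$ is
\[
\cN(\theta)=\{\nu:\nu^\top(\theta'-\theta)\le0\text{ for all }\theta'\in\cC\}.
\]
The parameter of interest $\psi(\theta)$ is real and continuously
differentiable near $\Theta$, with gradient $a(\theta)\ne0$. Put
$\psi_L=\inf_\Theta\psi$ and $\psi_U=\sup_\Theta\psi$, which may be infinite. We
assume that constrained stationary points of $\psi$ are global extrema:
\begin{equation}\label{e:A0}
-a(\theta)\in\cN(\theta)\ \Rightarrow\ \psi(\theta)=\psi_L,\qquad
a(\theta)\in\cN(\theta)\ \Rightarrow\ \psi(\theta)=\psi_U .
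\end{equation}
This is automatic for linear $\psi$, and it is not used in proving
undercoverage.

Let $\hat\theta_n\in\Theta$ be the constrained estimator and
$\hat\theta_n^*\in\Theta$ its bootstrap version. Let $q^*_\beta$ be any
conditional $\beta$-quantile of $\psi(\hat\theta^*_n)$ given the data, with
$q_0^*=-\infty$ and $q_1^*=\infty$. For $\alpha_1,\alpha_2\in[0,1/2)$, not both
zero, the percentile interval is $[q^*_{\alpha_1},q^*_{1-\alpha_2}]$. We call it
\emph{valid} if, for every compact $\Theta_0\subset\Theta$,
\[
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_0}
\Pr_\theta\{\psi(\theta)\in[q^*_{\alpha_1},q^*_{1-\alpha_2}]\}
\ge1-\alpha_1-\alpha_2 .
\]
We write $\Phi$ and $\phi$ for the standard normal distribution function and
density, and $x^+=\max(x,0)$.

\subsection{An asymptotic framework}

Let $\Sigma(\theta)$ and $\Gamma(\theta)$ be positive definite matrices, with
$\Sigma$ continuous on $\Theta$. For maximum likelihood both equal the inverse
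Fisher information. We assume that there are auxiliary unconstrained
estimators $\tilde\theta_n$ and $\tilde\theta_n^*$ such that the following hold
along every sequence of true values $\theta_n\to\theta_0$ in $\Theta$.
Unconditional statements refer to the joint law of the data and the bootstrap
sample.
\begin{itemize}
\item[(A1)] $\hat\theta_n\to\theta_0$ in probability,
$n^{1/2}(\tilde\theta_n-\theta_n)\to N\{0,\Gamma(\theta_0)\}$ in distribution,
and with probability tending to one
\begin{equation}\label{e:VI}
\tilde\theta_n-\hat\theta_n\in\Sigma(\hat\theta_n)\,\cN(\hat\theta_n).
\end{equation}
\item[(A2)] $\hat\theta_n^*\to\theta_0$ in probability, and
$(\tilde\theta_n^*,\hat\theta_n^*)$ satisfies \eqref{e:VI} with probability
tending to one. The conditional law of
$Z_n^*=n^{1/2}(\tilde\theta_n^*-\theta_n^\circ)$ converges weakly, in
probability, to $N\{0,\Gamma(\theta_0)\}$, where one of two schemes is in force:
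\[
\text{(P)}\quad\theta_n^\circ=\hat\theta_n\ \text{ and }\ \Gamma=\Sigma;
\qquad\qquad\text{(NP)}\quad\theta_n^\circ=\tilde\theta_n .
\]
\end{itemize}
Relation \eqref{e:VI} says that $\hat\theta_n$ is the projection of
$\tilde\theta_n$ onto $\cC$ in the inner product $\Sigma(\hat\theta_n)^{-1}$.
Scheme (P) describes the parametric bootstrap from the constrained fit. Scheme
(NP) describes the nonparametric bootstrap, and allows inefficient estimators.
The next lemma shows that these conditions follow from the usual ones. The
one-step estimator in Part (b) is that of \citet{Ketz2018}.

\begin{lemma}\label{l:verify}
(a) Take $k$ independent samples of sizes $n\omega_1,\dots,n\omega_k$ from a
regular natural exponential family with means $\theta_i$ and variance function
$\sigma^2(\cdot)$. The constrained maximum likelihood estimator satisfies (A1)
with $\Gamma=\Sigma=\mathrm{diag}\{\sigma^2(\theta_i)/\omega_i\}$ and with
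$\tilde\theta_n$ the vector of sample means. Resampling within samples
satisfies (A2) with scheme (NP).

(b) Let $\hat\theta_n$ maximize a twice continuously differentiable criterion
$l_n$ over $\Theta$. Along each $\theta_n\to\theta_0$, suppose that
$\hat\theta_n$ is consistent, that $-\ddot l_n/n\to\Sigma(\theta_0)^{-1}$ in
probability uniformly on shrinking neighbourhoods of $\theta_0$, and that
$n^{-1/2}\Sigma(\theta_0)\dot l_n(\theta_n)\to N\{0,\Gamma(\theta_0)\}$. Then
(A1) holds with
\[
\tilde\theta_n=\hat\theta_n+\Sigma(\hat\theta_n)\dot l_n(\hat\theta_n)/n .
\]
If a resampled criterion $l_n^*$ has the first two properties, and
$n^{-1/2}\Sigma(\theta_0)(\dot l_n^*-\dot l_n)(\theta_n)$ has the same normal
limit conditionally, then (A2) holds with scheme (NP).

(c) If (A1) holds with $\Gamma=\Sigma$, then sampling from the model at
$\hat\theta_n$ satisfies (A2) with scheme (P).
\end{lemma}

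\subsection{General results}

Conditions \eqref{e:A0}, (A1) and (A2) are assumed throughout. A boundary point
$\theta\in\Theta$ of $\cC$ is \emph{smooth} if $\cN(\theta)$ is a single ray,
generated by $\nu$ say. For a polyhedron these are the relative interior
points of the facets. At a smooth point define
\[
\rho(\theta)=\frac{a^\top\Sigma\nu}{(a^\top\Sigma a)^{1/2}(\nu^\top\Sigma\nu)^{1/2}},
\qquad a=a(\theta),\quad\Sigma=\Sigma(\theta).
\]
When $\Gamma=\Sigma$, this is the asymptotic correlation between the
unconstrained estimates of $\psi$ and of $\nu^\top\theta$. The point is
\emph{oblique} if $0<|\rho(\theta)|<1$.

\begin{theorem}\label{t:under}
Let $\theta_0$ be oblique and suppose that
$\rho(\theta_0)(\alpha_2-\alpha_1)\ge0$. Under either scheme,
\[
\lim_{n\to\infty}\Pr_{\theta_0}\{\psi(\theta_0)\in[q^*_{\alpha_1},q^*_{1-\alpha_2}]\}
\]
exists and is strictly less than $1-\alpha_1-\alpha_2$. In particular, every
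equal-tailed percentile interval undercovers at $\theta_0$.
\end{theorem}

Our main theorem says that oblique points are the only obstruction. Edges,
vertices and drifting sequences need no separate check. Define the
unconstrained estimate of $\psi$ by
\[
\tilde\psi_n=\psi(\hat\theta_n)+a(\hat\theta_n)^\top(\tilde\theta_n-\hat\theta_n),
\]
which is just $\psi(\tilde\theta_n)$ when $\psi$ is linear.

\begin{theorem}\label{t:iff}
Under either scheme the following are equivalent.
\begin{itemize}
\item[(a)] For some $\alpha\in(0,1)$ and every fixed $\theta\in\Theta$,
$\limsup_n\Pr_\theta\{\psi(\theta)\in[q^*_{\alpha/2},q^*_{1-\alpha/2}]\}\ge1-\alpha$.
\item[(b)] The percentile interval is valid for all $\alpha_1$ and $\alpha_2$.
\item[(c)] $\Theta$ contains no oblique point.
\item[(d)] Under every $\theta\in\Theta$, with probability tending to one,
$\psi(\hat\theta_n)=\min\{\max(\tilde\psi_n,\psi_L),\psi_U\}$.
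\end{itemize}
\end{theorem}

For one-sided limits only one sign of $\rho$ is harmful.

\begin{theorem}\label{t:one}
Let $\alpha\in(0,1/2)$. Under either scheme, $[q^*_\alpha,\infty)$ is valid if
and only if no oblique point has $\rho<0$. Likewise,
$(-\infty,q^*_{1-\alpha}]$ is valid if and only if no oblique point has
$\rho>0$.
\end{theorem}

If oblique points of both signs exist, Theorem~\ref{t:under} shows that no
choice of $(\alpha_1,\alpha_2)$ is valid. The one case that we leave open is a
two-sided interval with unequal tails, where all oblique points have the same
sign and the conservative endpoint gets the larger tail. Note also that
Theorem~\ref{t:under} gives the sign of the coverage error and not its size.

\subsection{Illustrative examples}

\begin{example}[Two ordered means]
In Lemma~\ref{l:verify}(a) let $k=2$, $\omega_1=\omega=1-\omega_2$ and
$\theta_1\le\theta_2$. For $\theta_1$, $\theta_2$ and $\theta_2-\theta_1$, the
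value of $\rho$ is $(1-\omega)^{1/2}$, $-\omega^{1/2}$ and $-1$ respectively.
This explains the findings of \citet{Wang2017}. It also shows that at a tie the
equal-tailed intervals for both means undercover, for every $\omega$ and every
level. For two proportions, the odds ratio and the relative risk of the second
group to the first have $\rho=-1$ and satisfy \eqref{e:A0}, so their intervals
are valid.
\end{example}

\begin{example}[Partially ordered means]
Let $k\ge3$ means obey a connected partial order, such as a simple, tree or
umbrella order, and let $\psi=a^\top\theta$. The facets correspond to the edges
$(i,j)$ of the Hasse diagram. On such a facet $\theta_i=\theta_j$ and
$\nu=e_i-e_j$, so
\[
a^\top\Sigma\nu=\sigma^2(\theta_i)(a_i/\omega_i-a_j/\omega_j).
\]
If $a$ is proportional to some such $e_i-e_j$, then an edge joining $i$ or $j$
to a third vertex gives an oblique facet. Otherwise validity requires
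$a_i/\omega_i=a_j/\omega_j$ along every edge. Hence the equal-tailed interval
is valid if and only if $\psi$ is a multiple of the pooled mean
$\sum_i\omega_i\theta_i$. It is invalid for every single mean and every
contrast, so the good behaviour of the difference is special to two samples.
\end{example}

\begin{example}[Sign constraints in regression]
Consider least squares subject to $\theta_j\ge0$ for $j\in S$, with the pairs
bootstrap and possibly heteroscedastic errors, under the conditions of
Lemma~\ref{l:verify}(b). Here $\Sigma$ is the inverse second moment matrix of
the regressors. The equal-tailed interval for $\theta_1$ is valid if and only
if $\Sigma_{1j}=0$ for all $j\in S\setminus\{1\}$. It does not matter whether
$\theta_1$ is itself constrained.
\end{example}

\begin{example}[Projected posteriors]
Draw $\tilde\theta_n^*$ from an unconstrained posterior and project it onto
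$\cC$ in a fixed inner product $\Sigma^{-1}$, as in \citet{Astfalck2026}. A
locally uniform Bernstein--von Mises theorem gives (A1) and (A2) with scheme
(NP). Theorem~\ref{t:iff} then characterizes the frequentist validity of the
equal-tailed credible intervals.
\end{example}

\section{Two Gaussian inequalities}\label{s:gauss}

\subsection{Problem setup}

Let $Z$ and $Z'$ be independent standard normal vectors in $\R^d$, representing
the sampling noise and the bootstrap noise. For a closed convex cone $K$ put
\[
p_K(y)=\Pr(y+Z'\in K).
\]
In our applications $K$ is the set of local values of the unconstrained
estimator for which the estimate of $\psi$ lies on a given side of the truth.
The interval covers when $p_K$, evaluated at the centre of resampling, is
neither too small nor too large.

If $K$ is a half-space, $p_K(Z)$ is uniform on $(0,1)$. We say that a random
variable $U$ in $(0,1)$ is \emph{overdispersed} if it has no atoms and
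\begin{equation}\label{e:over}
\Pr(\beta_1\le U\le1-\beta_2)<1-\beta_1-\beta_2
\quad\text{whenever }0<\beta_1<1/2,\ 0\le\beta_2\le\beta_1 .
\end{equation}

\subsection{General results}

The first inequality handles scheme (NP).

\begin{theorem}\label{t:cone}
Let $K$ be a closed convex cone with nonempty interior that is neither $\R^d$
nor a half-space. Then $p_K(Z)$ is overdispersed.
\end{theorem}

The one-sided case $\beta_2=0$ is elementary, because $K$ lies in a half-space;
\citet{Martin2024} uses this comparison to study false confidence. The content
of the theorem is the case $\beta_1=\beta_2$.

The second inequality handles scheme (P), where the centre of resampling is
itself projected.

\begin{theorem}\label{t:plane}
Let $\eps>0$ and $K=\{(v,w)\in\R^2:v\ge\eps w^+\}$. If $V$ and $W$ are
independent standard normal variables, then $p_K(V,W^+)$ is overdispersed.
\end{theorem}

The restriction $\beta_2\le\beta_1$ cannot be dropped. We show in
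Section~\ref{s:sharp} that, for any fixed $0<\beta_1<\beta_2<1/2$, the
inequality in Theorem~\ref{t:plane} is reversed for small $\eps$.

Theorem~\ref{t:cone} also applies without constraints. At a point of
nondifferentiability the bootstrap is inconsistent \citep{Fang2019}, and so is
the corresponding posterior approximation \citep{Kitagawa2020}. For convex
functionals we can say what this does to coverage.

\begin{corollary}\label{c:convex}
Suppose that $n^{1/2}(T_n-\theta_0)\to N(0,\Gamma)$ with $\Gamma$ nonsingular,
and that the conditional law of $n^{1/2}(T_n^*-T_n)$ has the same limit in
probability. Let $h:\R^d\to\R$ be convex and not minimized at $\theta_0$.
Consider an equal-tailed percentile interval for $h(\theta_0)$ based on
$h(T_n^*)$. Its limiting coverage is nominal if the subgradients of $h$ at
$\theta_0$ lie on one ray, and strictly below nominal otherwise.
\end{corollary}

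\subsection{An illustrative example}

\begin{example}[Largest mean and largest eigenvalue]
For $h(\theta)=\max_i\theta_i$, a tie for the maximum gives two nonproportional
subgradients. The equal-tailed interval therefore undercovers at every tie,
for every nonsingular $\Gamma$ and every level. The same holds for the largest
eigenvalue of a symmetric matrix whenever that eigenvalue is multiple.
Minimizers must be excluded: for $h(\theta)=\theta^+$ at $\theta_0=0$, the
upper limit never misses and the interval is conservative.
\end{example}

\section{Proofs of the results in Section~\ref{s:main}}\label{s:pmain}

\subsection{Proof of Lemma~\ref{l:verify}}

(a) With sample means $\bar X_i$, the log-likelihood is, up to a constant,
\[
-n\sum_i\omega_i\int_{\bar X_i}^{\theta_i}\frac{s-\bar X_i}{\sigma^2(s)}\,ds .
\]
The sum is $o_p(1)$ at $\theta_n$. Outside any fixed neighbourhood of
$\theta_0$ it exceeds a positive constant, with probability tending to one. So
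with probability tending to one a maximizer exists, and it is consistent. The
score is $n\Sigma(\theta)^{-1}(\bar X-\theta)$, so \eqref{e:VI} is the
first-order condition. Both normal limits follow from Lyapunov's theorem: all
moments are locally bounded in $\theta$, the sample variances are consistent,
and the sample third absolute moments are $O_p(1)$.

(b) The first-order condition $\dot l_n(\hat\theta_n)\in\cN(\hat\theta_n)$ is
\eqref{e:VI}. With $h_n=n^{1/2}(\hat\theta_n-\theta_n)$,
\[
n^{-1/2}\dot l_n(\hat\theta_n)
=n^{-1/2}\dot l_n(\theta_n)-\{\Sigma(\theta_0)^{-1}+o_p(1)\}h_n .
\]
The left side has nonnegative inner product with $h_n$, so $h_n=O_p(1)$. Hence
\[
n^{1/2}(\tilde\theta_n-\theta_n)=n^{-1/2}\Sigma(\theta_0)\dot l_n(\theta_n)+o_p(1).
\]
The same expansion holds for $l_n^*$, and subtracting the two gives (A2).

(c) Since (A1) holds along every sequence $\theta_n\to\theta_0$, the errors in
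its three assertions vanish as $(n,\theta)\to(\infty,\theta_0)$, where $\theta$
is the true value and weak convergence is metrized. We may therefore
substitute the consistent estimator $\hat\theta_n$ for $\theta$.\qed

\subsection{Proof of Theorem~\ref{t:under}}

We start with a standard passage to the limit.

\begin{lemma}\label{l:limit}
Let $D_n^*$ be $n^{1/2}$ times the difference between a bootstrap estimate and
the true value, and suppose that $D_n^*=g(c_n+Z_n^*)+o_p(1)$. Here $g$ is
continuous with a Lebesgue null zero set, $c_n$ is a function of the data with
$c_n\to c$ in distribution, and the conditional law of $Z_n^*$ converges in
probability to that of a nondegenerate normal vector $Z'$. Put
$p(y)=\Pr\{g(y+Z')>0\}$. If $p(c)$ has no atoms, the coverage of the percentile
interval tends to $\Pr\{\alpha_2\le p(c)\le1-\alpha_1\}$.
\end{lemma}

\begin{proof}
By Skorokhod's representation we may assume that $c_n$, and the conditional
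joint law of $Z_n^*$ and the remainder, converge almost surely. The conditional
law of $D_n^*$ then converges to that of $g(c+Z')$ given $c$, which has no atom
at zero. So the conditional probabilities of $D_n^*<0$ and of $D_n^*\le0$ both
tend to $1-p(c)$. The interval eventually covers if this limit lies in
$(\alpha_1,1-\alpha_2)$, and eventually misses if it lies outside
$[\alpha_1,1-\alpha_2]$. Dominated convergence finishes the proof.
\end{proof}

Replacing $\psi$ by $-\psi$ if necessary, assume that
$\rho=\rho(\theta_0)\in(0,1)$ and $\alpha_2\ge\alpha_1$. Evaluate $a$, $\nu$,
$\Sigma$ and $\Gamma$ at $\theta_0$. The sets $\cC_n=n^{1/2}(\cC-\theta_0)$
increase, and their union is dense in the half-space $\{y:\nu^\top y\le0\}$.
Projection onto this half-space in the inner product $\Sigma^{-1}$ is
\[
\Pi(y)=y-\Sigma\nu\,(\nu^\top y)^+/(\nu^\top\Sigma\nu).
\]

Suppose that $y_n\to y$ and $\Sigma_n\to\Sigma$, and let $x_n$ be the
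$\Sigma_n^{-1}$-projection of $y_n$ onto $\cC_n$. Since $0\in\cC_n$, the
sequence $x_n$ is bounded. Any limit point $x$ lies in the half-space and
satisfies $(y-x)^\top\Sigma^{-1}(x'-x)\le0$ for all $x'\in\bigcup_n\cC_n$. Thus
$x_n\to\Pi(y)$. By \eqref{e:VI} and tightness,
\begin{equation}\label{e:proj}
n^{1/2}(\hat\theta_n-\theta_0)=\Pi\{n^{1/2}(\tilde\theta_n-\theta_0)\}+o_p(1),
\end{equation}
and the same holds with stars. The delta method now gives the representation
in Lemma~\ref{l:limit}, with $c_n=n^{1/2}(\theta_n^\circ-\theta_0)$ and
\[
g(y)=a^\top\Pi(y)=\min\{a^\top y,\ (a-b\nu)^\top y\},\qquad
b=\frac{a^\top\Sigma\nu}{\nu^\top\Sigma\nu}>0 .
\]
The vectors $a$ and $a-b\nu$ are linearly independent. So $\{g\ge0\}$ is a
convex cone with nonempty interior, it is not a half-space, and its boundary
is $\{g=0\}$.

Under (NP), $c$ and $Z'$ both have law $N(0,\Gamma)$. After a linear change of
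variables, Theorem~\ref{t:cone} shows that $p(c)$ is overdispersed.

Under (P), $c=\Pi(Z)$, where $Z$ and $Z'$ have law $N(0,\Sigma)$. Put
$r=(1-\rho^2)^{1/2}$, $\eps=\rho/r$ and
\[
w(y)=-\frac{\nu^\top y}{(\nu^\top\Sigma\nu)^{1/2}},\qquad
v(y)=\frac1r\left\{\frac{a^\top y}{(a^\top\Sigma a)^{1/2}}+\rho\,w(y)\right\}.
\]
Then $V=v(Z)$ and $W=w(Z)$ are independent standard normal variables. Since
$v(\Sigma\nu)=0$, the map $\Pi$ sends $(v,w)$ to $(v,w^+)$. Hence $g$ is a
positive multiple of $v-\eps w^+$, and $p(c)$ is the overdispersed variable of
Theorem~\ref{t:plane}.

In both cases, apply Lemma~\ref{l:limit} and then \eqref{e:over} with
$\beta_1=\alpha_2$ and $\beta_2=\alpha_1$.\qed

\subsection{Proofs of Theorems~\ref{t:iff} and~\ref{t:one}}

The next lemma passes from smooth points to the whole boundary.

\begin{lemma}\label{l:normal}
Suppose that no oblique point has $\rho<0$. If $\theta\in\Theta$ and
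$\psi(\theta)>\psi_L$, then $a(\theta)^\top\Sigma(\theta)\nu\ge0$ for every
$\nu\in\cN(\theta)$.
\end{lemma}

\begin{proof}
We may assume that $\theta$ is a boundary point and that the origin is
interior to $\cC$. The gauge $j(x)=\inf\{t>0:x\in t\cC\}$ is finite and convex.
We use two facts from \citet[Corollary~23.7.1 and Theorem~25.6]{Rock1970}. The
normal cone at a boundary point is generated by the subdifferential of $j$
there. That subdifferential is the closed convex hull of the limits of
gradients of $j$ at nearby points of differentiability.

By homogeneity, those points can be rescaled to smooth boundary points
$\theta_m\to\theta$, which lie in $\Theta$ for large $m$. So it suffices to
treat a nonzero limit $\nu$ of normals at such points. Each $\rho(\theta_m)$
belongs to the closed set $\{-1\}\cup[0,1]$. By continuity, so does the
$\Sigma(\theta)$-cosine between $a(\theta)$ and $\nu$. The value $-1$ would give
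$-a(\theta)\in\cN(\theta)$, which \eqref{e:A0} excludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
By symmetry we treat only the lower limit. Necessity is
Theorem~\ref{t:under} with $\alpha_2=0$. For sufficiency, compactness reduces
the claim to sequences $\theta_n\to\theta_0$ in $\Theta$.

Define $\tilde\psi_n^*$ like $\tilde\psi_n$, from the starred estimators. By
Lemma~\ref{l:normal} and \eqref{e:VI}, with probability tending to one,
\begin{equation}\label{e:dom}
\psi(\hat\theta_n)\le\max(\psi_L,\tilde\psi_n),\qquad
\psi(\hat\theta_n^*)\le\max(\psi_L,\tilde\psi_n^*).
\end{equation}
Projections are contractions and $\theta_n\in\cC$, so all four estimators of
$\theta$ are within $O_p(n^{-1/2})$ of $\theta_n$. Put
$\psi_n^\circ=\psi(\hat\theta_n)$ under (P) and $\psi_n^\circ=\tilde\psi_n$
under (NP). With $a=a(\theta_0)$, Taylor expansion gives
\[
n^{1/2}\{\tilde\psi_n-\psi(\theta_n)\}=n^{1/2}a^\top(\tilde\theta_n-\theta_n)+o_p(1),
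\qquad
n^{1/2}(\tilde\psi_n^*-\psi_n^\circ)=a^\top Z_n^*+o_p(1).
\]

Let $\tau^2=a^\top\Gamma(\theta_0)a$ and fix $0<z<\Phi^{-1}(1-\alpha)$. The
conditional probability that $\tilde\psi_n^*\le\psi_n^\circ-n^{-1/2}\tau z$
tends to $\Phi(-z)>\alpha$. By \eqref{e:dom}, with probability tending to one,
\[
q^*_\alpha\le\max(\psi_L,\psi_n^\circ-n^{-1/2}\tau z)
\le\max(\psi_L,\tilde\psi_n-n^{-1/2}\tau z).
\]
Since $\psi(\theta_n)\ge\psi_L$, it follows that
$\limsup_n\Pr_{\theta_n}\{q^*_\alpha>\psi(\theta_n)\}\le\Phi(-z)$. Now let $z$
increase to $\Phi^{-1}(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Theorem~\ref{t:under} shows that (a) implies (c). Theorem~\ref{t:one}, applied
to each endpoint, shows that (c) implies (b). Clearly (b) implies (a).

Under (c), \eqref{e:dom} and its counterpart for $-\psi$ give
$\min(\psi_U,\tilde\psi_n)\le\psi(\hat\theta_n)\le\max(\psi_L,\tilde\psi_n)$.
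Together with $\psi_L\le\psi(\hat\theta_n)\le\psi_U$, this is (d).

Conversely, let $\theta_0$ be oblique. Neither of $\pm a(\theta_0)$ is a
normal, so $\psi_L<\psi(\theta_0)<\psi_U$. Then (d) would force
$\psi(\hat\theta_n)=\tilde\psi_n$ with probability tending to one. But by
\eqref{e:proj}, $n^{1/2}\{\tilde\psi_n-\psi(\hat\theta_n)\}$ converges in
distribution to $b(\nu^\top Z)^+$, where $b\ne0$ and $Z\sim N(0,\Gamma)$. So (d)
fails.
\end{proof}

\section{Proofs of the results in Section~\ref{s:gauss}}\label{s:pgauss}

\subsection{Preliminaries}

We use two classical inequalities for a standard normal vector $Z$. The first
follows from Gaussian isoperimetry \citep{Borell1975}. If $F$ is the
distribution function of an $L$-Lipschitz function of $Z$, then
\begin{equation}\label{e:iso}
\Phi^{-1}\{F(q+Lt)\}\ge\Phi^{-1}\{F(q)\}+t,\qquad t\ge0 .
\end{equation}
The second is due to \citet{Ehrhard1983}. For convex sets $E_0,E_1$ and
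$t\in[0,1]$,
\begin{equation}\label{e:ehr}
\Phi^{-1}[\Pr\{Z\in(1-t)E_0+tE_1\}]
\ge(1-t)\Phi^{-1}\{\Pr(Z\in E_0)\}+t\,\Phi^{-1}\{\Pr(Z\in E_1)\}.
\end{equation}
Let $\gamma$ be the standard normal measure on $\R$. The measure of an interval
increases with its length when its midpoint is fixed. For a fixed positive
length, it strictly decreases as the midpoint moves away from zero.

In both theorems we shall write $K=\{(v,x):v\ge f(x)\}$, where $f$ is
nonnegative, convex, positively homogeneous and not identically zero. Let
$(V,X)$ and $(V',X')$ be independent standard normal vectors. Then
$p_K(v,x)=F_x(v)$, where
\[
F_x(q)=\Pr\{V'+f(x+X')\le q\}.
\]
This distribution function is smooth with positive density. Let $Q_\beta(x)$ be
its $\beta$-quantile. If $X^\circ$ is independent of $V$, then
$U=F_{X^\circ}(V)$ has no atoms and has distribution function
\[
H(\beta)=E\,\Phi\{Q_\beta(X^\circ)\}.
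\]

\begin{lemma}\label{l:equal}
If $H(1-\beta)-H(\beta)<1-2\beta$ for all $\beta\in(0,1/2)$, then $U$ is
overdispersed.
\end{lemma}

\begin{proof}
Put $\xi=f(x+X')\ge0$. The ratio $F_x'(q)/\phi(q)=E\exp(q\xi-\xi^2/2)$ is
nondecreasing in $q$. Its reciprocal at $q=Q_\beta(x)$ is the derivative of
$\Phi\{Q_\beta(x)\}$ in $\beta$. Hence $e(\beta)=H(\beta)-\beta$ is concave.
Also $e>0$ on $(0,1)$, because $F_x<\Phi$. This gives \eqref{e:over} for
$\beta_2=0$. For $0<\beta_2\le\beta_1$, the hypothesis and concavity give
$e(\beta_1)>e(1-\beta_1)\ge e(1-\beta_2)$, which is \eqref{e:over}.
\end{proof}

From now on fix $\beta\in(0,1/2)$ and put
\[
z=\Phi^{-1}(1-\beta),\quad A(x)=Q_\beta(x),\quad B(x)=Q_{1-\beta}(x),\quad
C(x)=\gamma([A(x),B(x)]).
\]
By Lemma~\ref{l:equal}, it suffices to prove that $E\,C(X^\circ)<1-2\beta$.

\subsection{Proof of Theorem~\ref{t:cone}}

We take as axis the centre of the smallest spherical cap containing the
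normals of $K$. This choice, and the decomposition in Step 3, are modelled on
the proof by \citet{Bezdek2010} that lunes have the largest volume among
spherically convex bodies of given inradius.

\emph{Step 1: coordinates.} Let $\mathcal M$ be the compact set of inward unit
normals of $K$ at the origin, so that
$K=\{y:m^\top y\ge0\text{ for all }m\in\mathcal M\}$. Since $K$ has an interior
point, the convex hull of $\mathcal M$ omits the origin. Write its point
nearest to the origin as $re$, with $\|e\|=1$ and $r>0$. Then $m^\top e\ge r$
on $\mathcal M$. Moreover $re$ is a convex combination, with positive weights,
of distinct $m_1,\dots,m_k\in\mathcal M$, which must satisfy $m_i^\top e=r$.
Since $\mathcal M$ has more than one point, $r<1$. Put $\eps=(r^{-2}-1)^{1/2}$.

Write each $m\in\mathcal M$ as $(m^\top e)(e-u_m)$ with $u_m\perp e$. Then
$\|u_m\|\le\eps$ and
\[
K=\{ve+x:x\perp e,\ v\ge f(x)\},\qquad f(x)=\max_{m\in\mathcal M}u_m^\top x .
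\]
The vectors $u_i=u_{m_i}$ have norm $\eps$ and contain the origin in their
convex hull. Hence
\[
f(x)\ge f_0(x):=\max_iu_i^\top x\ge0 .
\]

\emph{Step 2: length and midpoint.} The variable $V'+f(x+X')$ is a
$(1/r)$-Lipschitz function of $(V',X')$. So \eqref{e:iso} gives
$B(x)-A(x)\le2z/r$.

Choose $m$ with $f(x)=u_m^\top x$. Then
$V'+f(x+X')\ge f(x)+V'+u_m^\top X'$, and the inequality is strict with positive
probability because $f$ is not linear. Conditioning on $X'$ shows that every
quantile of the left side strictly exceeds that of the right side, which is
symmetric about $f(x)$. Thus $A(x)+B(x)>2f(x)\ge2f_0(x)$. Therefore
\begin{equation}\label{e:Cbound}
C(x)<\gamma([f_0(x)-z/r,\ f_0(x)+z/r]).
\end{equation}

\emph{Step 3: $f_0(X)$ stochastically dominates $\eps|W|$, where $W$ is standard
normal.} The cells $E_i=\{x\perp e:u_i^\top x=f_0(x)\}$ partition $e^\perp$ up
to null sets. On $E_i$ we have $u_i^\top x\ge0$. Because the $u_j$ have equal
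norms, $E_i+tu_i\subset E_i$ for $t\ge0$. Hence
$\kappa_i(s)=\Pr(X\in E_i\mid u_i^\top X=\eps s)$ is nondecreasing and vanishes
for $s<0$. For $t\ge0$ it follows that
\[
\Pr\{X\in E_i,\ f_0(X)>\eps t\}=\int_t^\infty\kappa_i\phi
\ge2\Phi(-t)\int_0^\infty\kappa_i\phi=2\Phi(-t)\Pr(X\in E_i).
\]
Summing over $i$ proves the claim.

Combining Step 3 with \eqref{e:Cbound}, we obtain
\[
E\,C(X)<E\,\gamma([\eps W-z/r,\ \eps W+z/r])=\Pr(|V-\eps W|\le z/r)=1-2\beta,
\]
since $V-\eps W$ has variance $r^{-2}$.\qed

\subsection{Proof of Theorem~\ref{t:plane}}

Here $f(w)=\eps w^+$ and $X^\circ=W^+$. Put $J=[A(0),B(0)]$. By the definition
of $J$,
\[
1-2\beta=\Pr(V+\eps W^+\in J)=E\,\gamma(J-\eps W^+).
\]
It is therefore enough to prove that
\begin{equation}\label{e:key}
C(w)\le\gamma(J-\eps w)\quad\text{for all }w\ge0,
\end{equation}
with strict inequality on an interval.

Put $r=(1+\eps^2)^{-1/2}$ and $\rho=\eps r$. Let $G(s,t)$ be the standard
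bivariate normal distribution function with correlation $r$. Then
\[
F_w(q)=G(q,\ rq-\rho w).
\]
By \eqref{e:ehr}, $\Phi^{-1}\circ G$ is concave on $\R^2$. This has three
consequences. First, $A$ and $B$ are convex in $w$, since their epigraphs are
convex. Second, $F_w'/\phi\{\Phi^{-1}(F_w)\}$ is nonincreasing, so
\begin{equation}\label{e:dens}
F_w'\{B(w)\}\le F_w'\{A(w)\}.
\end{equation}
Third, with $m_0=Q_{1/2}(0)>0$,
\begin{equation}\label{e:mid}
\{A(w)+B(w)\}/2\ge Q_{1/2}(w)\ge\max(m_0,\eps w),\qquad w\ge0 .
\end{equation}
The last inequality holds because $(w+x)^+\ge\max(x^+,w+x)$ for $w\ge0$.

Define
\[
R(t)=\Phi(t)/\phi(t)=\int_0^\infty e^{ts-s^2/2}\,ds .
\]
This function is increasing and log-convex, with $R'(t)=1+tR(t)$ and
$R(0)^2=\pi/2$. Denote partial derivatives of $G$ by subscripts, so that
$G_{12}$ is the density. Direct differentiation gives
\begin{gather}
G_1=\phi(s)\Phi\Big(\frac{t-rs}\rho\Big)=\rho\,G_{12}R\Big(\frac{t-rs}\rho\Big),
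\qquad G_2=\rho\,G_{12}R\Big(\frac{s-rt}\rho\Big),\label{e:grad}\\
G_{11}=-sG_1-rG_{12},\qquad G_{22}=-tG_2-rG_{12}.\label{e:hess}
\end{gather}
The next two lemmas are used to show that $C$ is nonincreasing.

\begin{lemma}\label{l:perim}
If $G(s,t)=\beta$, $G(s',t')=1-\beta$ and $|s'-t'|\ge|s-t|$, then
\[
(G_1+G_2)(s',t')\le(G_1+G_2)(s,t).
\]
\end{lemma}

\begin{proof}
For $\delta\in\R$ and $b\in(0,1)$, define $m=m(\delta,b)$ by
$G(m+\delta,m-\delta)=b$. It is smooth and even in $\delta$, with
\[
\frac{\partial m}{\partial b}=\frac1{G_1+G_2},\qquad
\frac{\partial m}{\partial\delta}=\frac{G_2-G_1}{G_1+G_2},\qquad
\frac{G_2}{G_1}=\frac{R[\{(1-r)m+(1+r)\delta\}/\rho]}{R[\{(1-r)m-(1+r)\delta\}/\rho]}.
\]
For $\delta\ge0$, log-convexity of $R$ makes the last ratio nondecreasing in
$m$, and hence in $b$. Thus $\partial^2m/\partial b\,\partial\delta\ge0$. It
follows that $G_1+G_2$ is nonincreasing in $|\delta|$ for fixed $b$.

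For fixed $\delta$, concavity of $\Phi^{-1}\circ G$ shows that
$(G_1+G_2)/\phi\{\Phi^{-1}(b)\}$ is nonincreasing in $b$. The denominator takes
the same value at $b=\beta$ and $b=1-\beta$. Combining the two monotonicity
statements proves the lemma.
\end{proof}

\begin{lemma}\label{l:median}
We have $rR(\rho m_0)^2\ge R(0)^2$.
\end{lemma}

\begin{proof}
For $x\ge0$ let $y=y(x)=R\{x/R(0)\}/R(0)$. Then $y(0)=1$, $y\ge1$ and
$y'=(2/\pi)(1+xy)$. We claim that
\begin{equation}\label{e:barrier}
x\le\chi(y):=y^{1/2}-\tfrac12(y^{-1}+y^{-2}).
\end{equation}
The function $\chi\{y(x)\}-x$ vanishes at $x=0$. At any of its zeros,
$1+xy=1+y\chi(y)\ge y^{3/2}$. Its derivative there is therefore at least
\[
\frac2\pi\Big(\frac y4+\frac y4+\frac1{2y^{1/2}}+\frac1{y^{3/2}}\Big)-1
\ge\frac2\pi\,8^{1/4}-1>0,
\]
by the arithmetic--geometric mean inequality. So the function never becomes
negative, which proves \eqref{e:barrier}. Consequently
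\begin{equation}\label{e:prod}
(x+y^{-2})(x+y^{-1})\le\{x+\tfrac12(y^{-1}+y^{-2})\}^2\le y .
\end{equation}

Now take $x=\rho m_0R(0)$, so that $y=R(\rho m_0)/R(0)$. At the point
$(m_0,rm_0)$ we have $G=1/2$. Since $\Phi''(0)=0$, the Hessian of $G$ there is
$\phi(0)$ times that of $\Phi^{-1}\circ G$, and so is negative semidefinite. By
\eqref{e:grad} and \eqref{e:hess}, its diagonal entries are $-(x+r)G_{12}$ and
$-r(xy+1)G_{12}$. Its determinant is nonnegative, so $r(x+r)(xy+1)\ge1$. If
$r<y^{-2}$, this gives
\[
1<y^{-1}(x+y^{-2})(x+y^{-1}),
\]
contradicting \eqref{e:prod}. Hence $ry^2\ge1$.
\end{proof}

We use superscripts $A$ and $B$ for evaluation at $(q,rq-\rho w)$ with $q=A(w)$
and $q=B(w)$. At any point of this form,
\begin{equation}\label{e:slice}
G_1=\phi(q)\Phi(-w),\qquad\frac{G_2}{G_1}=\frac{R(\rho q+rw)}{R(-w)},\qquad
F_w'(q)=G_1+rG_2 .
\end{equation}
Put $\lambda=rG_2/(G_1+rG_2)$. Implicit differentiation gives
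$A'=\eps\lambda^A$ and $B'=\eps\lambda^B$.

\begin{lemma}\label{l:mono}
The function $C$ is nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
We have $C'=\eps\{\phi(B)\lambda^B-\phi(A)\lambda^A\}$. By \eqref{e:slice},
\[
\phi(q)\lambda=\frac1{\Phi(-w)\,S},\qquad\text{where }S=\frac1{G_1}+\frac1{rG_2}.
\]
So we must show that $S^B\ge S^A$.

By \eqref{e:mid}, $B>|A|$. Hence $D=G_1^A-G_1^B>0$, and also
$(1-r)B+\rho w\ge|(1-r)A+\rho w|$. Lemma~\ref{l:perim} therefore applies and
gives $G_2^B-G_2^A\le D$. Thus
\[
S^B-S^A=\frac D{G_1^AG_1^B}-\frac{G_2^B-G_2^A}{rG_2^AG_2^B}
\ge D\left(\frac1{G_1^AG_1^B}-\frac1{rG_2^AG_2^B}\right).
\]
The right side is nonnegative. Indeed, log-convexity and monotonicity of $R$,
together with \eqref{e:mid} and Lemma~\ref{l:median}, give
\[
\frac{rG_2^AG_2^B}{G_1^AG_1^B}=\frac{rR(\rho A+rw)R(\rho B+rw)}{R(-w)^2}
\ge\frac{rR(\rho m_0)^2}{R(0)^2}\ge1 .\qedhere
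\]
\end{proof}

We can now prove \eqref{e:key}. Let $\mu>0$ be the midpoint of $J$.

\emph{Case 1: $0<\eps w<2\mu$.} The midpoint of $J-\eps w$ is strictly closer
to zero than that of $J$. By Lemma~\ref{l:mono},
\[
C(w)\le C(0)=\gamma(J)<\gamma(J-\eps w).
\]

\emph{Case 2: $\eps w\ge2\mu$.} The function $c(u)=A(u)+B(u)-\eps u$ is convex,
and \eqref{e:mid} gives $c(w)\ge\eps w\ge2\mu=c(0)$. Hence
$k(u)=c(w)-c(u)\ge0$ for $0\le u\le w$. Consider the intervals
\[
I(u)=[A(u)+k(u),\ B(u)+k(u)]=[c(w)+\eps u-B(u),\ c(w)+\eps u-A(u)].
\]
With all quantities evaluated at $u$,
\[
\frac d{du}\gamma\{I(u)\}=\eps\{(1-\lambda^A)\phi(B+k)-(1-\lambda^B)\phi(A+k)\}.
\]
By \eqref{e:slice}, $1-\lambda=\phi(q)\Phi(-u)/F_u'(q)$. Using $k\ge0$ and then
\eqref{e:dens},
\[
\frac{\phi(B+k)}{\phi(A+k)}\le\frac{\phi(B)}{\phi(A)}
\le\frac{1-\lambda^B}{1-\lambda^A}.
\]
So the derivative is nonpositive, and $C(w)=\gamma\{I(w)\}\le\gamma\{I(0)\}$.
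The interval $I(0)$ has the same length as $J$, and its midpoint is
$c(w)-\mu\ge\eps w-\mu\ge0$. Therefore $\gamma\{I(0)\}\le\gamma(J-\eps w)$.

At $w=0$ the two sides of \eqref{e:key} are equal. This proves \eqref{e:key},
strictly in Case 1, and hence the theorem.\qed

\subsection{Sharpness of the condition on the tails}\label{s:sharp}

In Theorem~\ref{t:plane}, implicit differentiation shows that the derivative of
$Q_b(w)$ with respect to $\eps$ at $\eps=0$ is $E(w+X')^+$. Also
$0\le Q_b(w)-Q_b(0)\le\eps w$ for $w\ge0$. By dominated convergence,
\[
H(b)=b+\eps\,\phi\{\Phi^{-1}(b)\}\,E(W^++X')^++o(\eps),\qquad0<b<1 .
\]
If $0<\beta_1<\beta_2<1/2$, it follows that
$H(1-\beta_2)-H(\beta_1)>1-\beta_1-\beta_2$ for all small $\eps$. For equal
tails the terms of order $\eps$ cancel.

\subsection{Proof of Corollary~\ref{c:convex}}

A finite convex function is locally Lipschitz, with directional derivative
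$g(y)=\max_{s\in\partial h(\theta_0)}s^\top y$. Hence
\[
n^{1/2}\{h(T_n^*)-h(\theta_0)\}
=g\{n^{1/2}(T_n-\theta_0)+n^{1/2}(T_n^*-T_n)\}+o_p(1).
\]
Since $\theta_0$ is not a minimizer, $g$ takes a negative value. So
$K=\{g\le0\}$ is a closed convex cone, different from $\R^d$, with nonempty
interior and with boundary $\{g=0\}$. It is a half-space exactly when
$\partial h(\theta_0)$ lies on one ray.

After a linear change of variables we may take $\Gamma$ to be the identity. By
Lemma~\ref{l:limit}, the limiting coverage at nominal level $1-\alpha$ is
$\Pr\{\alpha/2\le p_K(Z)\le1-\alpha/2\}$. This equals $1-\alpha$ for a
half-space, and is strictly smaller otherwise by Theorem~\ref{t:cone}.\qed

\end{document}
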